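# Polyhedral scenes: a provable limit to nested annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested annealing uses small separators to speed up the minimization of a cost function. Line drawings are planar, and on this ground Rajasekaran and Reif stated a $2^{O(\sqrt n)}$ time bound for deciding whether a drawing shows a scene of opaque polyhedra. We show that small separators do not make this problem easy, in its standard form (trihedral solids, general viewpoint, exact coordinates). For every language in nondeterministic linear time we construct square tiles, one for each letter and one for each end. A row of these tiles is the picture of a scene exactly when the nonempty word it spells is in the language. Neighboring tiles share only twelve segments. Thus the problem is NP-hard on $O(1)$-separable drawings of constant height. With rational coordinates, a 3-CNF formula of $m$ clauses reduces to a drawing of $O(m)$ segments, so the stated bound would solve 3-SAT in time $2^{O(\sqrt m)}$. Two further consequences are unconditional. A cost function that expresses the problem in terms of the tiles and of binary parameters needs separators of size $\Omega(n)$. It is also undecidable whether a given row remains a picture however often its last letter is repeated.

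## 1. Introduction

### 1.1. Nested annealing

Many hard problems become easier when their variables interact along a planar graph. Such a graph can be cut into two comparable parts by deleting $O(\sqrt n)$ nodes [12]. Once the deleted variables are fixed, the two parts can be treated independently.

Rajasekaran and Reif [14] built this idea into simulated annealing. Their algorithm, nested annealing (abbreviated as NA), anneals the binary parameters of a separator and calls itself on the two parts after each move. For separators of size $s(n)=n^\sigma$ they give the time bound $2^{O(s(n))}$.

One of their four applications is a problem in vision: decide whether a drawing made of straight segments is the visible part of a set of opaque polyhedra. The bound stated for it is $2^{O(\sqrt n)}$ [14, Section 4.2]. In this paper we ask how much separators can really do for this problem.

### 1.2. Two kinds of test

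The first test applied to a drawing is combinatorial. Each segment is labeled as a convex edge, a concave edge or a contour, and the labels at each junction must appear in the finite catalog of Huffman [7] and Clowes [3]. A separator of $s$ segments has only $2^{O(s)}$ labelings. So separators do find a legal labeling in time $2^{O(\sqrt n)}$.

A drawing with a legal labeling may still be impossible. The second test is geometric: planes must be found for the regions that meet and hide one another as the labels say. Sugihara [17] showed that, for a given labeling, this is a linear program. Trying every labeling therefore takes $2^{O(n)}$ linear programs.

On a drawing with separators of constant size, each test by itself takes polynomial time. The question is whether separators also help to find a labeling that passes both.

### 1.3. Earlier lower bounds

Kirousis and Papadimitriou [8] proved that labeling and recognition are both NP-complete, even for trihedral scenes. Cooper's book [4] treats later variants. The hardness proofs that we know start from planar satisfiability and send one truth value along each wire of the drawing. Planar satisfiability is solvable in time $2^{O(\sqrt n)}$, and in polynomial time when separators have constant size. These proofs are therefore consistent with the bound of [14], and give no hardness for drawings with constant separators.

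### 1.4. Drawings that compute

We show that a row of tiles can carry out any nondeterministic linear time computation (Theorem 3.1). All the rows have legal labelings and separators of constant size. For the scenes defined in Section 1.5, with exact coordinates, the construction has four consequences.

1. Recognition is NP-complete on the rows made from one fixed set of tiles. An algorithm with run time $2^{O(\sqrt n)}$ would give the same bound for all of nondeterministic linear time (Theorem 4.1).
2. With rational coordinates, 3-SAT reduces to recognition with a linear number of segments (Theorem 4.2).
3. The possibility of a repeating pattern at all lengths is undecidable (Theorem 4.3).
4. For one fixed set of tiles, every cost function of the tiles and of binary parameters that expresses recognition needs separators of linear size (Theorem 5.1).

We state (1) and (2) as reductions. We do not assume the exponential time hypothesis, which has recently been disputed (see [10]). Our results concern the application in [14], and not the analysis given there for cost functions that are separable.

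The reason separators fail is that a few segments can bound regions whose slopes hold $\Theta(n)$ bits. We keep three stacks in these slopes. Folded ribbons do exact linear arithmetic on them. Choices are made at segments where either of two ribbons may be the one in front.

Several ingredients are known. Reasoning about the gradients of faces goes back to Huffman [7] and Mackworth [13], and our linear constraints on gradients are those of parallel redrawing [18]. The storage of a stack in a real number is taken from [9, 16]. Subset sum is a familiar source of hardness for narrow systems with real variables [1]. Section 5 uses the standard shifted equality argument [11]. What is new here is the simulation of such systems by pictures of solids.

### 1.5. Some definitions and notations

A *scene* is a finite union of pairwise disjoint bounded solid polyhedra in $\mathbb R^3$. Their surfaces do not touch or cross themselves, and faces that share an edge are not coplanar. Every vertex is *trihedral*: exactly three edges meet there, their directions are linearly independent, and each two of them bound a face. The scene is viewed from above, along the $z$-axis, and the viewpoint is *general*:

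- (G1) no face is vertical;
- (G2) the vertical line through a vertex meets only the three edges of that vertex;
- (G3) no other vertical line meets three edges.

A point of the scene is *visible* if no point of the scene lies directly above it. The *picture* of the scene is the closure of the projection, to the $xy$-plane, of the visible points of its edges.

A *drawing* is a finite union of closed intervals in the plane. It is *realizable* if it is the picture of a scene. A *junction* is a point near which the drawing is not a straight line. The junctions divide the drawing into *segments*, and the components of its complement are the *regions*. An *arrow* is a junction of three segments, one of which, the *shaft*, lies strictly inside the angle (less than $\pi$) between the other two.

We write $n$ for the number of segments. In [14] size is measured by connected components. A drawing has $O(n)$ components and $O(n)$ regions, so a time bound in either measure implies the same bound in ours.

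A class of graphs is $s(n)$-*separable* if there is a constant $\alpha<1$ with the following property. Every subgraph on $n$ nodes, under any nonnegative weights on its nodes, can be split by deleting $O(s(n))$ nodes into two mutually nonadjacent parts, each with at most a fraction $\alpha$ of the weight. We regard a drawing as a graph on its junctions.

A *tile* is a drawing inside a square. A *row* is formed by placing tiles of equal size side by side. We reserve the words vertex and edge for polyhedra, and speak of the *nodes* and *links* of a graph.

### 1.6. Organization of this paper

Section 2 describes the drawings that we use and relates their realizability to conditions on affine functions. Section 3 constructs the tiles. Section 4 gives applications to hardness and undecidability, and Section 5 proves the unconditional bound on separators. Section 6 discusses extensions.

## 2. Details of a ribbon drawing

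### 2.1. The drawing

Let $\Gamma$ be a plane multigraph with polygonal links and no loops. Each link $uv$ has a *box*. This is a parallelogram with affine coordinates $(X,Y)$ in which it is the square $[-4,4]^2$. The boxes are pairwise disjoint. Inside its box the link runs along the $X$-axis, in the positive direction from $u$ to $v$, and no other part of $\Gamma$ meets the box.

Thicken $\Gamma$ to a thin polygonal neighborhood $P$, so that its links become ribbons. Inside each box use one of the following two patterns.

*Hinge.* Here $P$ is the union of the band $|Y|\le1$ and the rhombus $|X|+|Y|\le2$. The diagonal $X=0$, $|Y|\le2$ is drawn. It is the shaft of an arrow at each end.

*Seam.* Here $P$ is the band $|Y|\le2$. The outlines of two *masks*, $[-1,1]\times[1,3]$ and $[-1,1]\times[-3,-1]$, are drawn. So is the segment $X=0$, $|Y|\le1$ between them. We call the points $(0,\pm1)$ the *ends* of the seam.

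The *ribbon drawing* consists of these segments and of the part of the boundary of $P$ that lies outside the masks. Cutting $P$ along $X=0$ in every box leaves one simple polygon for each node, its *plate*. The interior of a plate, less the masks, is one region of the drawing.

Every ribbon drawing has a legal labeling. Label the outlines of $P$ and of the masks as contours with the solid on the inside. Label the hinges as convex, and each seam as a contour in either direction.

### 2.2. A mathematical model for ribbon drawings

Assign an affine function $f_v$ on the plane to each node $v$. For a link $uv$ write $g=f_u-f_v$. The assignment is a *weak lifting* if

- at each hinge, $g=\theta X$ for some $\theta\ne0$;
- at each seam, with ends $p$ and $q$, we have $g(p)g(q)\ge0$.

It is a *strong lifting* if in addition every $\theta$ and every product $g(p)g(q)$ is positive.

**Theorem 2.1.** *A realizable ribbon drawing has a weak lifting. A ribbon drawing with a strong lifting is realizable.*

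The first half rests on three classical facts about pictures [3, 7, 17], which we prove for completeness. Given a scene, let $h(p)$ be the height of the visible point over $p$. Where there is no such point, let $h$ be a constant lower than the whole scene.

**Lemma 2.1.** *In the picture of a scene:*

(a) *On each region $R$ the function $h$ agrees with an affine function $f_R$.*

(b) *If a segment has regions $A$ and $B$ on its two sides, then $f_A-f_B$ does not take both signs on it.*

(c) *If this segment is the shaft of an arrow, then $f_A-f_B$ vanishes on it but is not identically zero.*

**Proof.** The scene is compact, so $h$ is upper semicontinuous. This gives the following observation. Suppose the faces through a visible point project onto a neighborhood of its projection $p$. Then $h$ is continuous at $p$, and the visible points over a small neighborhood of $p$ lie on those faces.

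(a) Let $p\in R$. If there is a visible point over $p$, it is interior to a face, and the observation shows that $h$ is affine near $p$. Otherwise $h$ is constant near $p$. Since $R$ is connected, $h$ is affine on $R$.

(b) For all but finitely many points $p$ of the segment, the visible point over $p$ is interior to an edge that projects along the segment. A face at this edge covers one side of the segment near $p$, so $h(p)\le\max(f_A(p),f_B(p))$. Semicontinuity gives the reverse inequality. Thus the graph of $\max(f_A,f_B)$ over the segment lies in the union of the edges.

If $f_A-f_B$ changed sign, this graph would bend. Two edges would meet at the bend and span a vertical plane. They bound a face, contrary to (G1).

(c) The three segments of the arrow are pairwise nonparallel. Near the junction they are therefore projections of visible parts of three different edges. By (G2) and (G3) these edges leave one vertex. Let their directions be $a,s,b$, with $s$ over the shaft. After positive rescaling,
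$$s=a+b+(0,0,\delta),\qquad \delta\neq0 .$$

Near the vertex each face is a convex or a reflex sector between two edges. At most one is reflex, since two reflex sectors would cross along the ray opposite to their common edge.

Suppose the face between $s$ and $b$ is reflex. It contains the direction $s-b=a+(0,0,\delta)$, and $a$ is visible, so $\delta<0$. But the face between $a$ and $b$ is convex and contains the direction $a+b$, which then hides $s$. This is a contradiction. The same argument applies to the face between $s$ and $a$.

So both faces at $s$ are convex sectors, and they project to opposite sides of the shaft. By the observation, their planes are the graphs of $f_A$ and $f_B$. These planes are distinct and contain the edge over the shaft. □

**Proof of Theorem 2.1.** Given a scene, let $f_v$ be the function that Lemma 2.1(a) assigns to the region of $v$. Parts (b) and (c) say that this is a weak lifting.

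Now suppose that a strong lifting is given. For a simple polygon $Q$, let $Q^t$ be obtained by moving every side inward by the distance $t$. For small $\varepsilon>0$ the *slab* of an affine function $f$ over $Q$ is
$$\{(p,f(p)-t):0\le t\le\varepsilon,\ p\in Q^t\}.$$
A slab is combinatorially a prism. It is trihedral, it has no vertical face, and its top face hides all the rest of it. We give each node $v$ the slab of $f_v$ over a polygon $Q_v$ that agrees with its plate outside the boxes. It remains to describe the scene over the boxes.

*At a hinge.* Adding one affine function to all heights changes nothing, so assume $f_u=0$ and $f_v=-\theta X$ with $\theta>0$. Inside the box let $Q_u$ and $Q_v$ be the parts of the band $|Y|\le1$ with $X\le-1/2$ and $X\ge1/2$ respectively. Unite their slabs with the tetrahedron
$$\tfrac{\theta}{2}\,(|Y|-X-2)\le z\le\min(0,-\theta X).$$
Its *ridge* joins the vertices $(0,\pm2,0)$, and its *keel* joins $(-2,0,0)$ to $(2,0,-2\theta)$. Its two upper faces project onto the rhombus and merge with the top faces of the slabs. So the visible edges form the hinge pattern.

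We check the vertices on the side of $u$; the other side is symmetric. At height $-t$, where $0\le t\le\varepsilon$, the section of the tetrahedron is the triangle
$$|Y|\le X+2-2t/\theta,\qquad X\le t/\theta .$$
For small $\varepsilon$ the end of the slab lies inside this triangle, and the apex of the triangle lies inside the slab. So the corners of that end and the vertex $(-2,0,0)$ disappear in the union. Five new vertices appear:

- two where the upper edges of the slab meet the lower faces of the tetrahedron;
- two where its lower edges meet these faces;
- one where the keel leaves the bottom of the slab.

At each of them the line common to two face planes crosses a third face plane transversally, and no other face is present. They are therefore trihedral, as are the ends of the ridge. The only edges whose projections cross in this box are the keel and the ridge.

*At a seam.* The function $g$ has the same strict sign at both ends. By symmetry let it be positive. Choose $0<\eta<1/2$ such that $g>0$ on the rectangle $K=[-\eta,0]\times[-1-\eta,1+\eta]$. Inside the box put
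$$Q_u=\big([-4,-\tfrac12]\times[-2,2]\big)\cup\big([-\tfrac12,0]\times[-1-2\eta,1+2\eta]\big),$$
$$Q_v=\big([\tfrac12,4]\times[-2,2]\big)\cup\big([-\eta,\tfrac12]\times[-1-\eta,1+\eta]\big).$$
These overlap only in $K$. For small $\varepsilon$ the slab of $u$ lies strictly above the slab of $v$ there. Realize each mask by a slab above everything else. Outside the masks, $Q_u$ is the left half of the band and $Q_v\setminus Q_u$ is the right half. So the visible edges form the seam pattern.

The outlines of $Q_u$, $Q_v$ and the masks meet only in transversal crossings of two sides, away from corners. For small $\varepsilon$ each such crossing produces four crossings of two projected edges. Outside the boxes the slabs have disjoint projections. Hence one sufficiently small $\varepsilon$ gives a scene that satisfies (G1)–(G3) and has the required picture. □

## 3. Drawings that compute

Let NLIN be the class of languages accepted in linear time by nondeterministic multitape Turing machines. Suppose we have a start tile, an end tile, and a tile for each letter of an alphabet $\Sigma$. For a word $u$, let $D(u)$ be the row that consists of the start tile, the tiles of the letters of $u$, and the end tile.

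**Theorem 3.1.** *For every language $L\subseteq\Sigma^*$ in* NLIN *there are tiles with integer coordinates such that, for every nonempty word $u$,*
$$D(u)\text{ is realizable}\iff u\in L .$$
*Neighboring tiles share twelve segments. The drawings $D(u)$ have $\Theta(|u|)$ segments, are $O(1)$-separable, and have legal labelings.*

The proof uses three lemmas. The first is known.

**Lemma 3.1** [2, 6]. *Every language of nonempty words in* NLIN *is the image, under a letter-to-letter map, of the intersection of three context-free languages. Each of these has a grammar in which every production has the form $A\to a\omega$, where $a$ is a letter and $\omega$ is a possibly empty string of nonterminals.*

A *sign system* is a finite set of conditions $\varphi=0$ and $\varphi\psi\ge0$, where $\varphi$ and $\psi$ are rational affine forms in real variables. A solution is *strict* if all the products are positive. Taking $\psi=1$ gives linear inequalities.

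**Lemma 3.2.** *Let $\Pi_1,\dots,\Pi_J$ be finite sets of inequalities $\varphi\ge0$. There is a sign system, with additional variables, such that*

(i) *every solution satisfies all inequalities of some $\Pi_j$;*

(ii) *every point that strictly satisfies all inequalities of some $\Pi_j$ extends to a strict solution.*

**Proof.** We write the alternative "$\varphi\ge0$ or $\psi\ge0$" with two new variables as
$$\varphi\ge t,\qquad\psi\ge t',\qquad t\cdot(-t')\ge0 .$$
In any solution one of $t,t'$ is nonnegative, so the alternative holds. If $\varphi>0$, then $0<t<\varphi$ and $t'<\min(0,\psi)$ give a strict solution. The case $\psi>0$ is symmetric.

In general, introduce $\lambda_1,\dots,\lambda_J$ and $\mu_1,\dots,\mu_{J-1}$, and put $\mu_0=0$. Require

- $\varphi\ge\lambda_j$ for each form $\varphi$ of $\Pi_j$;
- "$\lambda_j\ge\mu_{j-1}$ or $\mu_j\ge\mu_{j-1}$" for each $j<J$;
- $\lambda_J\ge\mu_{J-1}$.

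If all the $\lambda_j$ were negative, induction would give $\mu_{J-1}\ge0$, contradicting the last condition. This proves (i).

For (ii), let $\Pi_i$ hold strictly. Choose each $\lambda_j$ below all forms of $\Pi_j$, with $\lambda_i>0$. Choose $0=\mu_0<\dots<\mu_{i-1}<\lambda_i$, and choose the remaining $\mu_j$ below all of $\lambda_1,\dots,\lambda_J$.

If $J=0$, use the system $-1\ge0$. □

A *block of width $r$* is a sign system with $r$ input variables and $r$ output variables. A start block has only outputs, and an end block has only inputs. A *chain* is a sequence of blocks, from a start block to an end block, in which the outputs of each block are identified with the inputs of the next. All other variables are private to their block.

**Lemma 3.3.** *Given finitely many blocks of width $r$, there is a tile with integer coordinates for each of them such that, for every chain of these blocks,*

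(i) *if its row of tiles is realizable, the chain has a solution;*

(ii) *if the chain has a strict solution, its row is realizable.*

*The row is a ribbon drawing. Neighboring tiles share $2r+4$ segments, and every segment lies within two neighboring tiles.*

**Proof.** We transform each block in four steps.

*Step 1: from numbers to vectors.* Multiply all constant terms by a new variable $e$, so that the forms become homogeneous. Add a variable $o$ that stands for zero. With auxiliary variables, we may assume that each equation reads $\zeta=\xi+c\eta$ with $c$ rational, and that each product is a product $\xi\eta$ of two variables.

We build a graph whose nodes carry unknown vectors $w_v\in\mathbb R^2$. A link $uv$ restricts the difference $w_u-w_v=(a,b)$ in one of four ways.

| Link | Condition | Strict condition |
|---|---|---|
| slide $\nu$ | $(a,b)\in\mathbb R\nu$ | the same |
| copy | $(a,b)=(0,0)$ | the same |
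| sign | $ab\ge0$ | $ab>0$ |
| unit | $a\ne0,\ b=0$ | $a>0,\ b=0$ |

Each variable is a node. Join each variable $\xi\ne o$ to $o$ by a slide $(1,0)$, and read its value from the equation $w_\xi-w_o=(\xi,0)$.

For each pair $\xi,\eta$ that occurs in an equation or a product, add two nodes $v,v'$. Join $v$ to $o$ by a slide $(0,1)$ and to $\eta$ by a slide $(1,-1)$. Join $v'$ to $\xi$ by a slide $(0,1)$ and to $v$ by a slide $(1,0)$. These links say exactly that
$$w_v-w_o=(0,\eta),\qquad w_{v'}-w_o=(\xi,\eta).$$
The equation $\zeta=\xi+c\eta$ is now a slide $(c,-1)$ between $\zeta$ and $v'$. The condition $\xi\eta\ge0$ is a sign link between $v'$ and $o$. In a start block, add a unit link from $e$ to $o$.

For each side on which the block has a neighbor, add $r+2$ *terminals*. Join them by copy links to $o$, to $e$, and to the inputs or outputs, in a fixed order. In a chain, corresponding terminals of neighboring blocks are identified.

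A solution of the resulting vector system has $e\ne0$. Dividing all values by $e$ gives a solution of the chain, since each product is divided by $e^2$. Conversely, a strict solution of the chain gives a strict vector solution with $e=1$.

*Step 2: removing crossings.* Draw the graph of the block in a square, with crossings. Join each terminal to the left or right side by a short horizontal *stub* that nothing crosses. Use the same heights for the stubs in all tiles.

Subdivide each link so that its own condition sits on an uncrossed piece with two new end nodes. Make all its other pieces copy links, each crossed at most once.

A copy link is equivalent to two slides, drawn side by side, with independent vectors $\nu$. Replace every copy link in this way. Where two copy links cross, use $(1,0),(0,1)$ for one and $(1,1),(1,-1)$ for the other. Put a new node at each of the four resulting crossings, and let each piece of a slide keep the vector of that slide.

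The pieces imply the original slide, by addition. Conversely, a satisfied slide puts the vectors of its two ends on a line of direction $\nu$. Two crossing slides give nonparallel lines, and we assign their intersection to the new node. So we have an equivalent system on a plane graph.

*Step 3: from vectors to planes.* We now interpret $w_v$ as the gradient of $f_v$. For a nonconstant affine function $\ell$, a *hinge for $\ell$* is one whose coordinate $X$ is a positive multiple of $\ell$. Its box may be placed anywhere on the line $\ell=0$ and may be as small as we like.

Consider a path from $u$ to $v$ made of four hinges, for $\ell,-\ell,\ell',-\ell'$. In a weak lifting, $f_u-f_v$ lies in the span of $\ell$ and $\ell'$. Conversely, every member of this span is a combination of the four functions with positive coefficients. So any such $f_u,f_v$ extend to a strong lifting of the path. Call this path a *fold for $\ell,\ell'$*.

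Replace the links as follows. All points and lines are chosen rational and meet the interior of the square. As before, $g=f_u-f_v$.

- A slide $\nu$ becomes a fold for two functions with gradient $\nu$ and different zero lines. Their span consists of all affine functions with gradient in $\mathbb R\nu$.
- A unit link becomes a single hinge for a function $x-x_0$.
- A sign link becomes a fold and a seam, side by side. The fold is for $x-x_0$ and $y-y_0$, so it says that $g(x_0,y_0)=0$. The seam has ends $(x_0+\rho,y_0)$ and $(x_0,y_0+\rho)$, with $\rho>0$ small. If $g$ has gradient $(a,b)$, its values at these ends are then $\rho a$ and $\rho b$.

The gradients of a weak lifting therefore solve the vector system.

Conversely, take a strict vector solution for a chain, and let $f_v$ be the linear function with gradient $w_v$. By Step 2, the sign and unit links have pairwise distinct ends, none of which is a terminal. Add a constant to the function at one end of each, so that $g$ vanishes at the chosen point or on the chosen line. Slides are not affected by these constants. After extending over the folds, we have a strong lifting.

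*Step 4: drawing the tile.* Choose the boxes of the seams small and disjoint. Then choose disjoint small boxes for the hinges on the free parts of their lines.

Any two ordered families of equally many disjoint oriented polygonal arcs in the open square are related by a piecewise linear homeomorphism that is the identity near the boundary. We can therefore redraw the plane graph so that every link passes through its own box as Section 2.1 requires. Thicken the graph, using one common width where the stubs reach the boundary. Choose all corners rational, and scale all the tiles by one factor to make them integral.

In a row, two terminals joined by their stubs form a single plate. So the row is a ribbon drawing for the whole chain, and Theorem 2.1 gives (i) and (ii). Only the $r+2$ stubs cross the side between two tiles, and each contributes two segments. □

**Proof of Theorem 3.1.** Take the three grammars of Lemma 3.1 for the nonempty words of $L$. We keep one stack of nonterminals for each grammar, initially holding its start symbol.

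A *move* for a letter $a\in\Sigma$ consists of a letter $a'$ that maps to $a$ and, in each grammar, a production $A\to a'\omega$. It applies when each of the three symbols $A$ is on top of its stack, and it replaces each by the corresponding $\omega$. Sequences of moves are simultaneous leftmost derivations. Hence $u_1\cdots u_N\in L$ if and only if some sequence of moves for $u_1,\dots,u_N$ applies and leaves all three stacks empty.

Number the nonterminals $1,\dots,k$ and put $b=4k+1$. Give the stack $A_1\cdots A_t$, written from the top, the value
$$\operatorname{val}(A_1\cdots A_t)=\sum_{i=1}^t A_i\,b^{1-i}.$$
The empty stack has value $0$, and any other has value in $[A_1,A_1+1/4]$. A configuration of the stacks is thus a point $c\in\mathbb R^3$. We use the maximum norm.

For a move $j$, let $\tau_j\in\{1,\dots,k\}^3$ list the top symbols that it needs. If the move applies to $c$, then $\|c-\tau_j\|\le1/4$. If it does not, then $\|c-\tau_j\|\ge3/4$.

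Replacing a top symbol $A$ by $\omega$ changes the value $x$ of a stack to
$$\operatorname{val}(\omega)+b^{1-|\omega|}(x-A).$$
So the move acts by a rational affine map $F_j$ with Lipschitz constant at most $b$.

We use blocks of width $4$, which pass on a point $s\in\mathbb R^3$ and a tolerance $\varepsilon$.

- *Start block:* $s=c_0$, the initial configuration, and $\varepsilon\ge0$.
- *Block for the letter $a$,* with inputs $s,\varepsilon$ and outputs $s',\varepsilon'$: we require $\varepsilon'=(b+1)\varepsilon$. Using Lemma 3.2, we also require that for some move $j$ for $a$,
$$\|s-\tau_j\|\le\tfrac12,\qquad\|s'-F_j(s)\|\le\varepsilon .$$
- *End block:* $\varepsilon\le1/8$ and $\|s\|\le1/2$.

Let $s_i,\varepsilon_i$ be the values after $i$ letters.

Suppose $u\in L$, and let $c_0,\dots,c_N$ be the configurations of an accepting sequence of moves. Put $s_i=c_i$ and $\varepsilon_i=(b+1)^{i-N}/9$. The inequalities of the chosen moves and of the two outer blocks hold strictly. So the chain has a strict solution.

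Conversely, take any solution of the chain. Then $0\le\varepsilon_i\le1/8$ for all $i$. We show by induction that moves for the first $i$ letters reach a configuration $c_i$ with $\|s_i-c_i\|\le\varepsilon_i$. This is clear for $i=0$. Let $j$ be a move whose inequalities hold in the block of letter $i+1$. Then
$$\|c_i-\tau_j\|\le\tfrac18+\tfrac12<\tfrac34,$$
so the move applies to $c_i$. With $c_{i+1}=F_j(c_i)$ we get
$$\|s_{i+1}-c_{i+1}\|\le\varepsilon_i+b\varepsilon_i=\varepsilon_{i+1}.$$
Finally $\|c_N\|\le5/8<1$. Thus all stacks are empty and $u\in L$.

Lemma 3.3 now provides the tiles, with $2\cdot4+4=12$ shared segments. Each tile has a bounded, positive number of junctions. Any weighted subgraph of a row is split by deleting the junctions of the tile at the weighted median. Legal labelings were given in Section 2.1. □

## 4. Applications

### 4.1. Satisfiability

**Theorem 4.1.** *There is a finite set of tiles on whose rows realizability is NP-complete. A 3-CNF formula with $m$ clauses reduces in polynomial time to a row with $m(\log m)^{O(1)}$ segments.*

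*Moreover, let $T$ be nondecreasing. Suppose that realizability of drawings with $n$ segments and integer coordinates $O(n)$ is decidable in time $T(n)$. Then every language in* NLIN *is decidable, on words of length $N$, in time $T(O(N))+N^{O(1)}$.*

**Proof.** Satisfiability of a formula $\Phi$ is accepted by a nondeterministic multitape machine in time $|\Phi|(\log|\Phi|)^{O(1)}$ [15]. The words $\Phi\#^t$ for which this machine accepts $\Phi$ within $t$ steps form an NP-complete language in NLIN. Apply Theorem 3.1 to it. The second statement follows by applying Theorem 3.1 to the given language. □

These rows have constant height and separators of constant size. So, unless P = NP, no algorithm decides realizability in time $2^{O(s(n))}n^{O(1)}$, or even $n^{O(s(n))}$, on $s(n)$-separable drawings. The reductions apply equally to randomized algorithms.

### 4.2. Subset sum

If the tiles may vary slightly, the logarithmic factors disappear.

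**Theorem 4.2.** *An instance of subset sum with $m$ items reduces in polynomial time to the realizability of an $O(1)$-separable drawing with $O(m)$ segments and rational coordinates. The same holds for a 3-CNF formula with $m$ clauses, with coordinates of $O(m)$ bits.*

**Proof.** Let the items $a_1,\dots,a_m$ and the target $t$ be positive integers. Let $\delta>0$ be a small rational, and put $\eta=\delta/(2m+2)$. We use blocks of width $1$. The start block says $s=0$. Block $i$ says
$$|s'-s|\le\eta\quad\text{or}\quad|s'-s-\delta a_i|\le\eta .$$
The end block says $|s-\delta t|\le\eta$.

A subset with sum $t$ gives a strict solution. Conversely, any solution selects a subset $I$ with
$$\delta\,\Big|\sum_{i\in I}a_i-t\Big|\le(m+1)\eta=\delta/2 .$$
The sum is an integer, so it equals $t$.

It remains to produce the tiles efficiently. In each block, introduce each of the numbers $\delta a_i$, $\delta t$ and $\eta$ by its own equation $\zeta=c$. Apart from these constants there are only three different blocks. In the proof of Lemma 3.3, such an equation becomes $\zeta=o+ce$. Its constant occurs only in one uncrossed slide $(c,-1)$, which becomes one fold.

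Construct the three tiles once, with all these constants equal to $0$. The hinges of the folds in question then lie on horizontal lines. To obtain the constant $c$, apply the shear $(x,y)\mapsto(x,y+cx)$, in the coordinates of the tile, to the four boxes of the fold. Move the adjoining ends of the ribbons with the boxes, and leave all other corners fixed. The result is a fold for the slide $(c,-1)$.

There is an absolute rational constant $c_*>0$ such that no new intersections arise when all the constants are less than $c_*$. Take $\delta=c_*/(2t+2\sum a_i)$. Each tile then has $O(1)$ segments, with coordinates of $O(\log(t+\sum a_i))$ bits.

The usual reduction from 3-SAT produces $O(m)$ items of $O(m)$ bits [5, Section 34.5.5]. □

Thus an algorithm for realizability with run time $2^{O(\sqrt n)}$, up to factors polynomial in the input length, would solve 3-SAT in time $2^{O(\sqrt m)}$. One with run time $2^{o(n)}$ would solve it in time $2^{o(m)}$.

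### 4.3. Repeating patterns

**Theorem 4.3.** *There is a finite set of tiles, with a distinguished letter $\#$, for which the following question is undecidable. Given a word $u$, is $D(u\#^t)$ realizable for every $t\ge1$?*

**Proof.** Fix a universal Turing machine. The words $u\#^t$ for which it is still running on input $u$ after $t$ steps form a language in NLIN. With the tiles of Theorem 3.1, the answer is yes exactly when the machine does not halt on $u$. □

In particular, when such a pattern eventually becomes impossible, no computable function of $|u|$ bounds the number of repetitions at which this first happens.

## 5. A lower bound for divide and conquer

### 5.1. Summary of the argument

One might hope to rescue NA by choosing better parameters than the labels. We show, with no complexity assumption, that this cannot be done by a cost function that reads the drawing through its clauses. Formulations that first preprocess the whole drawing in polynomial time are subject to Section 4 instead.

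Fix a set of tiles and a length $N$. A *formulation* is a cost function $C(u,x)$ whose variables are the letters $u_1,\dots,u_N$ and any number of binary parameters $x$. It is a sum of clauses, each an arbitrary real function of some of the variables, and it satisfies
$$D(u)\text{ is realizable}\iff\min_x C(u,x)\le0 .$$

A *cut* is a partition $(A,S,B)$ of the variables such that no clause involves both $A$ and $B$. This is the property on which the recursion of NA depends [14, Lemma 5.1].

If the optimal assignments for two realizable rows agree on $S$, we can exchange their parts in $A$, and one of the two new rows must be realizable. We use Theorem 3.1 to supply exponentially many rows for which no such exchange is possible.

### 5.2. The bound

**Theorem 5.1.** *There are tiles for an alphabet of four letters with the following property. Let $N=3k$ and $0<\alpha<1$. In any formulation for length $N$, let $(A,S,B)$ be a cut such that neither $A$ nor $B$ contains more than $\alpha k$ of the variables $u_1,\dots,u_k$. Then*
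$$|S|\ge(1-\alpha)k/6 .$$

**Proof.** Let $L$ consist of the words $y\,z\,\mathtt a^j\mathtt b^{k-j}$, for all $k\ge1$ and $0\le j<k$, in which $y,z\in\{0,1\}^k$ and $z_{i+j}=y_i$ for every $i$ modulo $k$. This language is decidable in linear time. Take its tiles from Theorem 3.1.

Put $\gamma=1-\alpha$ and suppose that $|S|<\gamma k/6$. Each of $A$ and $B$ contains at least $\gamma k-|S|\ge\gamma k/2$ of the variables $y_i$. One of them, say $B$, contains at least $(k-|S|)/2\ge k/3$ of the variables $z_i$. Averaging over the $k$ shifts, we find a $j$ for which the set
$$I=\{i:\ y_i\in A,\ z_{i+j}\in B\}$$
has at least $\gamma k/6$ elements.

For $J\subseteq I$, let $u^J$ be the word of $L$ with this shift whose first part $y$ is the indicator vector of $J$. Choose parameters $x^J$ with $C(u^J,x^J)\le0$. The letters in $S$ do not depend on $J$, and $2^{|I|}>2^{|S|}$. So two different sets $J,J'$ give assignments that agree on $S$.

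Exchange the values of these two assignments on $A$. No clause involves both $A$ and $B$, so the sum of the two costs is unchanged. One of the new assignments therefore has cost at most $0$, and its row is realizable. But its word takes $y$ from one of $J,J'$ and $z$ from the other, so it is not in $L$. This contradicts Theorem 3.1. □

In [14] separators are taken in the bipartite graph of variables and clauses. If each clause has at most $q$ variables, a separator of that graph with $s$ nodes gives a cut with $|S|\le qs$. Put equal weights on $u_1,\dots,u_k$ and zero weight elsewhere. Theorem 5.1 then shows that separators of size $\Omega(n/q)$ are needed, although the drawings themselves are $O(1)$-separable.

## 6. Extensions and conclusions

The theorems do not depend on every detail of our model. We consider two variations.

*Case 1: The picture is taken in perspective.*

**Lemma 6.1.** *A drawing in the plane $z=1$ is realizable if and only if it is the perspective picture, from the origin, of a trihedral scene in the half-space $z>0$ for which the origin is a general viewpoint.*

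**Proof.** Any scene can be raised into $z>0$ without changing its picture. The map $(x,y,z)\mapsto(x/z,y/z,1/z)$ is a projective involution of this half-space. It takes the vertical ray over $(x,y)$ to the ray from the origin through $(x,y,1)$, and it takes higher points to nearer ones. It preserves planes and incidences. □

*Case 2: A larger class of scenes is admitted.*

We used the definition of a scene in only two places. Lemma 2.1 must hold for all admitted scenes, and the scenes built in Theorem 2.1 must be admitted. All our results hold under any convention with these two properties.

Our proofs do depend on exact coordinates. They leave open whether separators help when each junction may be moved by an inverse polynomial distance. They also leave open the case of arbitrary nontrihedral vertices, where the shaft of an arrow need not be a fold.

In summary, planarity bounds the number of labels that cross a separator of a drawing, but it does not bound the information that crosses. The bound $2^{O(\sqrt n)}$ is valid for labeling. For the exact recognition of trihedral scenes, twelve segments are enough to carry any nondeterministic linear time computation.
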